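# One- and two-way capacities can follow any continuous curve that strictly respects their order

Claude

*Autonomous unpublished manuscript*

**A quantum channel has a quantum and a private capacity, each in a one-way and a two-way assisted version. Nema, Maity, Strelchuk and Elkouss found a family of channels along which both one-way capacities rise while both two-way capacities fall. We show that this is one instance of a general freedom. Any four continuous functions on a compact interval that satisfy $0<\mathcal Q<\mathcal P<\mathcal P_\leftrightarrow$ and $\mathcal Q<\mathcal Q_\leftrightarrow<\mathcal P_\leftrightarrow$ are exactly the four capacities of a continuous family of finite-dimensional channels. The input dimension can be taken to be $d$ if these inequalities and the known bound $2\mathcal P_\leftrightarrow\le\log d+\mathcal Q$ each hold with ten bits to spare. The known inequalities therefore describe the attainable region up to an additive constant. The same results hold for the distillable entanglement and secret key of states. One ingredient is an explicit channel on $2k$ qubits with private capacity $k$ and two-way quantum capacity below one. This separation is optimal to within one bit and answers a question of Leung, Li, Smith and Smolin.**

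## Introduction

How noisy a quantum channel is depends on what is sent through it and on which classical communication is free. Quantum and private information, with one-way or two-way assistance, give four capacities $\mathcal Q,\mathcal P,\mathcal Q_\leftrightarrow,\mathcal P_\leftrightarrow$. For input dimension $d$ they obey

$$
0\le\mathcal Q\le\mathcal P\le\mathcal P_\leftrightarrow,\qquad \mathcal Q\le\mathcal Q_\leftrightarrow\le\mathcal P_\leftrightarrow,\qquad 2\mathcal P_\leftrightarrow\le\log d+\mathcal Q. \tag{1}
$$

The last inequality follows from the squashed entanglement bound [1, 2]. The others hold because one task or resource is stronger than another.

Nema *et al.* [3] showed that the capacities need not respond to a change of the channel in the same direction, and called noise resource-contextual. Along their family of degradable channels, $\mathcal Q=\mathcal P$ increases while $\mathcal Q_\leftrightarrow=\mathcal P_\leftrightarrow$ decreases. Beyond degradable channels they obtained the effect along a discrete sequence. The older formulas of Bennett, DiVincenzo and Smolin for mixed erasure and phase erasure [4] also allow $\mathcal Q$ and $\mathcal Q_\leftrightarrow$ to be varied separately. In these solvable families the four capacities take only two distinct values.

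Other work separates the capacities two at a time. Random unitaries that are revealed to the receiver make $\mathcal Q_\leftrightarrow$ much larger than $\mathcal P$ [5, 6]. Private states give privacy without distillable entanglement [7, 8]. Leung, Li, Smith and Smolin [9] found a channel on $2k$ qubits with $\mathcal P=k$ and $\mathcal Q\le1$. Their channel has $\mathcal Q_\leftrightarrow=k$, and they asked how large the separation can be with two-way assistance. Wu and Wang [10] used about $2k\log k$ input qubits to obtain $\mathcal P=k$ and, assuming the spin alignment conjecture, $\mathcal Q=1/k$.

Two obstacles stand between such examples and the joint behaviour of all four capacities. Examples cannot simply be combined, because capacities are superadditive [6, 11]. Moreover, the capacities of the examples are typically known only through bounds, and bounds with a gap do not establish monotonicity along a continuous family.

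Here we overcome both obstacles. We show that the four capacities can be prescribed simultaneously, exactly and continuously, as long as the ordering inequalities in (1) are strict. The input dimension required is optimal up to a constant factor once those inequalities have ten bits of slack.

## Results

All systems are finite dimensional and logarithms are to base two. We write $\pi$ for a completely mixed state, $\Phi_m$ for the maximally entangled state of rank $m$, and $H$ for entropy. The noiseless qubit channel is $\mathcal I$, and $\Delta$ measures a qubit in the computational basis. In the private tasks, Eve holds the channel environment, or a purification of the state, and all public messages. For channels and bipartite states we set

$$
\mathbf C=(C_1,\dots,C_4):=(\mathcal Q,\mathcal P,\mathcal Q_\leftrightarrow,\mathcal P_\leftrightarrow),\qquad 
\mathbf R=(R_1,\dots,R_4):=(D_\to,K_\to,D_\leftrightarrow,K_\leftrightarrow),
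$$

where $D$ and $K$ denote distillable entanglement and distillable key.

**Channels with prescribed capacities.–** The *margins* of a vector $v\in\mathbb R^4$ are the six numbers

$$
v_1,\quad v_2-v_1,\quad v_3-v_1,\quad v_4-v_2,\quad v_4-v_3,\quad \log d+v_1-2v_4 .
$$

Let $\Omega_d(g)$ be the set of vectors whose margins are all at least $g$. Equation (1) says that $\mathbf C(\mathcal N)\in\Omega_d(0)$. Our main result is a converse.

**Theorem 1.** *Let $d$ be a positive integer and $0<\varepsilon\le1$. There are a finite-dimensional system $B$ and a continuous map $v\mapsto\mathcal N_v$, from the scaled set $\varepsilon\,\Omega_d(10)$ to the channels with input $\mathbb C^d$ and output $B$, such that*

$$\mathbf C(\mathcal N_v)=v .$$

The set $\Omega_d(10)$ is nonempty exactly when $\log d\ge60$. In that case $v\mapsto(1-60/\log d)\,v+(10,20,20,30)$ maps $\Omega_d(0)$ into $\Omega_d(10)$ and moves each coordinate by at most 50. The case $\varepsilon=1$ thus determines the attainable region up to a constant independent of $d$. Small $\varepsilon$ gives the following statement.

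**Corollary 2.** *Let $q,p,q_\leftrightarrow,p_\leftrightarrow$ be continuous functions on $[0,1]$ with $0<q<p<p_\leftrightarrow$ and $q<q_\leftrightarrow<p_\leftrightarrow$ everywhere. There is a continuous family of channels $\{\mathcal N_s\}_{s\in[0,1]}$ between fixed finite-dimensional systems with*

$$\mathcal Q(\mathcal N_s)=q(s),\quad \mathcal P(\mathcal N_s)=p(s),\quad \mathcal Q_\leftrightarrow(\mathcal N_s)=q_\leftrightarrow(s),\quad \mathcal P_\leftrightarrow(\mathcal N_s)=p_\leftrightarrow(s).$$

Indeed, by compactness the first five margins of the curve are at least $10\varepsilon$ for some $\varepsilon\in(0,1]$. The curve then lies in $\varepsilon\,\Omega_d(10)$ for large $d$.

For example, take the curves $(1,2,2,3)+s\sigma/3$ with $\sigma\in\{-1,0,1\}^4$. They realize all $81$ ways in which each capacity can strictly increase, strictly decrease or stay constant. The effect found in [3] is the pattern $\sigma=(1,1,-1,-1)$.

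The reversal can also be almost as large as the dimension permits. Let $\log d>60$ and $\delta=\frac12\log d-30$. The curve

$$v(s)=\big(10,\ 20+s\delta,\ 20+(1-s)\delta,\ \tfrac12\log d\big)$$

lies in $\Omega_d(10)$. Along it $\mathcal P$ gains $\delta$ bits and $\mathcal Q_\leftrightarrow$ loses $\delta$ qubits, while $\mathcal Q$ and $\mathcal P_\leftrightarrow$ stay fixed. No family achieves such a gain and loss with $\delta>\frac12\log d$, since (1) implies $|\mathcal P-\mathcal Q_\leftrightarrow|\le\frac12\log d$.

**Building blocks.–** Let $k\ge1$ and $m=2^k$. Each block acts on a key $K$ and a shield $S$ of $k$ qubits each.

For the first block, take systems $0,1,\dots,m$ of dimension $m$, which we call slots, and let $F_{ij}$ swap slots $i$ and $j$. For $1\le i,j\le m$ and an operator $O$ on $S$, define

$$
\mathcal G_{2,k}\big(|i\rangle\langle j|\otimes O\big):=|i\rangle\langle j|\otimes m^{-m}\,\mathrm{Tr}_0\big[O_0^{T}F_{0i}F_{0j}\big]. \tag{2}
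$$

Here $O_0^T$ is the transpose of $O$ placed in slot $0$. Bob receives the key and slots $1,\dots,m$. We check in SI B that this is a channel.

The other blocks have the form

$$\rho\mapsto\mathbb E_U\,|U\rangle\langle U|\otimes\mathcal M(U\rho U^\dagger), \tag{3}$$

where $U$ is a random unitary on $KS$ from a finite set. The table specifies them and assigns to each block a profile $\tau^c$.

| Block | $\mathcal M$ | $U$ | Profile |
|---|---|---|---|
| $\mathcal G_{2,k}$ | Equation (2) | none | $\tau^2=(0,1,0,1)$ |
| $\mathcal G_{3,k}$ | $\mathrm{Tr}_S$ | uniform Clifford unitary | $\tau^3=(0,0,1,1)$ |
| $\mathcal G_{4,k}$ | $\mathcal G_{2,k}$ | uniform Clifford unitary | $\tau^4=(0,0,0,1)$ |
| $\mathcal G_{5,k}$ | $\mathrm{Tr}_S$ | $\sum_i\lvert i\rangle\langle i\rvert\otimes U_i$, with independent uniform Paulis $U_i$ | $\tau^5=(0,1,1,1)$ |

Each block has capacity vector close to $k\tau^c$. The block $\mathcal G_{5,k}$ is a variant of the channel of [9] and is needed only for states. The block $\mathcal G_{2,k}$ extends the swap-shielded private bit of [7] to a $k$-bit key, while Alice's shield has only $k$ qubits. It answers the question of [9].

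**Theorem 3.** *For every $k\ge1$, the channels $\mathcal G_{2,k}$ and $\mathcal G_{4,k}$ on $2k$ input qubits both satisfy*

$$\mathcal P_\leftrightarrow=k,\qquad \mathcal Q_\leftrightarrow\le\log(2-2^{-k})<1 .$$

*Moreover $\mathcal P(\mathcal G_{2,k})=k$, whereas $\mathcal P(\mathcal G_{4,k})\le1$.*

**States with prescribed distillation rates.–** A state $\rho^{AB}$ with $|A|=d$ has $\mathbf R(\rho)\in\Omega_d(0)$, and the same converse holds.

**Theorem 4.** *Let $d$ be a positive integer and $0<\varepsilon\le1$. There are a finite-dimensional system $B$ and a continuous map $v\mapsto\rho_v$, from $\varepsilon\,\Omega_d(10)$ to the states on $\mathbb C^d\otimes B$, such that $\mathbf R(\rho_v)=v$. Consequently Corollary 2 also holds for $D_\to,K_\to,D_\leftrightarrow,K_\leftrightarrow$.*

## Discussion

By Corollary 2, the closure of the set of all capacity vectors is exactly the cone cut out by the ordering inequalities in (1), and every interior point is attained. There is thus no further dimension-independent inequality among these capacities, linear or not, that excludes an interior point. In the interior, the behaviour of three capacities along a family does not determine the direction in which the fourth moves.

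All our channels have $\mathcal Q<\mathcal P$, so none is degradable [12]. Resource-contextuality therefore occurs along continuous families well outside the solvable setting of [3].

The results have three limitations. First, we do not decide which boundary points of the cone are attained. The degradable family of [3] lies on the boundary, so we generalize its effect but do not recover its formulas. Second, the output systems are very large, with dimension $m^{m+1}$ already in (2). Third, the construction is explicit except for a correction $y(v)\in[0,\varepsilon]^4$, which is defined as a fixed point. Setting $y=0$ gives explicit channels whose capacities are each within $\varepsilon$ of the target.

## Methods

This section outlines the arguments. Complete proofs are in the Supplemental Information (SI).

**Proof sketch of the bounds on the blocks.** The Choi state of (2) is a private state twisted by the swaps $F_{0i}$. For $i\ne j$, the permutation $F_{0i}F_{0j}$ moves Alice's slot, so partial transposition shrinks its trace norm by a factor $m$. This compensates for the number of off-diagonal terms and keeps the logarithmic negativity below one (SI B).

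For the one-way capacities, all blocks obey one Hilbert–Schmidt inequality that is stable under tensor products. This limits superadditivity to one bit per block in any product of blocks (SI C). The argument extends the second-moment method of [6, 9].

**Proof sketch of Theorem 1.** Alice chooses among four branches, each made of noiseless qubits and at most one block. Branch $b$ is designed to be clearly the best one for the capacity $C_b$. We cannot evaluate $C_b$, but it is a supremum of affine functions of the parameters plus bounded *concave* errors (SI F). A bounded concave function has small slope away from the boundary of its domain. Correcting the numbers of noiseless qubits by the current errors is therefore a contraction, and its fixed point meets all four targets exactly (SI G).

**Distillable entanglement and secret key.** For states we mix the Choi states of the blocks, with a label that both parties can read. All four rates are concave in the mixing weights, and the same contraction argument applies (SI E and H).

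# Supplemental Information

## A. Known results used in the proofs

Let $C_1^{(1)}(\mathcal N)=\max[H(B)-H(E)]$ be the coherent information, maximized over inputs. Let $C_2^{(1)}(\mathcal N)=\max[I(X;B)-I(X;E)]$ be the private information, maximized over ensembles. Both are nonnegative and superadditive. We write $J_{\mathcal N}$ for the normalized Choi state and $\Gamma$ for transposition of Alice's systems.

**Fact 5** [13, 14]. For $b=1,2$ we have $C_b(\mathcal N)=\sup_r\frac1rC_b^{(1)}(\mathcal N^{\otimes r})$, with or without free forward public communication. In particular $R_b(J_{\mathcal N})\le C_b(\mathcal N)$. For fixed input and output systems, $C_1$ and $C_2$ are continuous in the channel.

**Fact 6** [15]. We have $D_\to(\rho^{AB})\ge-H(A|B)$. From independent copies of a state in which Alice and Bob hold classical variables $X$ and $Y$, key can be distilled at rate $H(X|E)-H(X|Y)$.

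**Fact 7.** The following converse bounds hold.

- $D_\leftrightarrow(\rho)\le\log\|\rho^\Gamma\|_1$ [16].
- $K_\leftrightarrow(\rho)\le D(\rho\|\sigma)$ for every separable state $\sigma$ [7].
- $K_\leftrightarrow(\rho)\le\frac12I(A;B)$, and $\mathcal P_\leftrightarrow(\mathcal N)\le\frac12\max I(A;B)$, where in the second bound $A$ purifies the channel input [1, 2].

Since $I(A;B)=H(A)-H(A|B)$, the last item and Facts 5 and 6 give the final inequality of (1) and its analogue for states.

**Fact 8** [17, 18]. Suppose that $\mathcal N$ is Pauli covariant, meaning that every Pauli operator on the input acts as some unitary on the output. Then teleportation through one copy of $J_{\mathcal N}$ simulates one use of $\mathcal N$ exactly, and $C_b(\mathcal N)=R_b(J_{\mathcal N})$ for $b=3,4$.

**Fact 9** [19, 20]. For a state $\omega$ supported within the support of $\sigma\ge0$, we have $D(\omega\|\sigma)\le\log\mathrm{Tr}[\omega\sigma^{-1/2}\omega\sigma^{-1/2}]$. If $\frac12\|\rho-\rho'\|_1\le\eta$, then the conditional entropies $H(A|B)$ of $\rho$ and $\rho'$ differ by at most $2\eta\log|A|+2$.

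## B. The Choi states of the blocks

Write $J_{c,k}$ for the Choi state of $\mathcal G_{c,k}$, and identify Alice's copy of $S$ with slot $0$. Equation (2) gives

$$
J_{2,k}=\frac1{m^{m+2}}\sum_{i,j}|ii\rangle\langle jj|\otimes F_{0i}F_{0j}. \tag{4}
$$

This is $\Phi_m\otimes\pi$ conjugated by the unitary that applies $F_{0i}$ when Alice's key is $i$. Hence (2) is completely positive. For $i\ne j$ we have $F_{0i}F_{0j}=F_{ij}F_{0i}$, and so

$$
m^{-m}\,\mathrm{Tr}_0[O_0^TF_{0i}F_{0j}]=\begin{cases}(\mathrm{Tr}\,O)\,\pi,& i=j,\\ m^{-m}F_{ij}\,O_i^T,& i\ne j.\end{cases} \tag{5}
$$

In particular (2) preserves the trace.

**Lemma 10.** *For $c\in\{2,3,4,5\}$ and $k\ge1$ the following hold.*

1. *If $\tau^c_b=1$, one copy of $J_{c,k}$ yields $k$ perfect ebits (for $b=3$) or key bits (for $b=2,4$), using the communication allowed for $R_b$. The uniform ensemble $\{|i\rangle\langle i|\otimes\pi\}$ has private information $k$ for $\mathcal G_{2,k}$.*
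2. *$\|J_{c,k}^\Gamma\|_1\le2-1/m$ for $c=2,4$, and $\|J_{c,k}^\Gamma\|_1=m$ for $c=3,5$.*
3. *$J_{c,k}\le m\sigma$ for a separable state $\sigma$, so that $D(J_{c,k}\|\sigma)\le k$.*
4. *The blocks with $c=2,3,4$ are Pauli covariant.*

*Proof.* The Choi state of (3) is

$$\mathbb E_U\,|U\rangle\langle U|\otimes U^TJ_{\mathcal M}\overline U, \tag{6}$$

where $U^T$ acts on Alice's side and Bob holds the label $U$. For $\mathcal M=\mathrm{Tr}_S$ we have $J_{\mathcal M}=\Phi_m\otimes\pi$.

(1) A purification of (4) is $m^{-1/2}\sum_i|ii\rangle\otimes F_{0i}|\xi\rangle$, where $\xi$ is maximally entangled between the slots and Eve. Measuring the keys gives equal uniform outcomes $i$, and Eve's state is completely mixed for every $i$. This is a perfect key. Alice's measurement prepares the channel input $|i\rangle\langle i|\otimes\pi$, which proves the claim about the ensemble.

For $c=5$ and each fixed $U$, the same argument works with $U_i^T$ in place of $F_{0i}$. In the remaining cases Bob announces $U$ and Alice undoes $U^T$, which leaves $J_{\mathcal M}$.

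(2) We have $J_{2,k}^\Gamma=m^{-m-2}\sum_{i,j}|ji\rangle\langle ij|\otimes(F_{0i}F_{0j})^{T_0}$. For $i=j$ the last factor is the identity, with trace norm $m^{m+1}$. For $i\ne j$ it is $F_{ij}$ times the operator $m\Phi_m$ on slots $0,i$, with trace norm $m\cdot m^{m-1}$. Therefore

$$\|J_{2,k}^\Gamma\|_1\le m^{-m-2}\big(m\cdot m^{m+1}+m(m-1)m^m\big)=2-1/m .$$

By (6), each other block has the same value as its $J_{\mathcal M}$.

(3) We have $\Phi_m\le\sum_i|ii\rangle\langle ii|$. Hence both $\Phi_m\otimes\pi$ and (4) are at most $m$ times a separable state of the form $\frac1m\sum_i|ii\rangle\langle ii|\otimes\pi$. This property passes to (6).

(4) For $c=3,4$, a Pauli operator on the input permutes the labels $U$. For $c=2$ we use (5). A diagonal unitary on $K$ commutes with the channel. A permutation of the basis of $K$ acts as the same permutation of Bob's key and of his slots. A unitary $W$ on $S$ acts as $\overline W^{\otimes m}$, because this operator commutes with all swaps. These three kinds of unitary generate every Pauli operator. ∎

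## C. A one-way bound for arbitrary products of blocks

**Proposition 11.** *For $b=1,2$ and any blocks $\mathcal G_{c_1,k_1},\dots,\mathcal G_{c_r,k_r}$,*

$$C_b^{(1)}\Big(\bigotimes_{l=1}^r\mathcal G_{c_l,k_l}\Big)\le\sum_{l=1}^r\big(k_l\tau_b^{c_l}+1\big).$$

*Proof.* Write the input of a block as $\mathbb C^\mu\otimes V$. For $c=2,5$ take $\mu=m$ and $V=S$. For $c=3,4$ take $\mu=1$ and $V=KS$. In all cases $\log\mu=k\tau_2^c$. Given its label $U$, the block acts as

$$|i\rangle\langle j|\otimes O\mapsto|i\rangle\langle j|\otimes\Lambda^U_{ij}(O),$$

where $\Lambda_{ij}^U(O)$ is an operator on a system $Z$.

*Step 1: one block.* We claim that for every operator $O$ on $V$,

$$|Z|\;\mathbb E_U\|\Lambda_{ij}^U(O)\|_2^2\le\delta_{ij}|\mathrm{Tr}\,O|^2+\mu^{-1}\|O\|_2^2. \tag{7}$$

For $c=2$ we have $|Z|=m^m$. By (5), the left side equals $|\mathrm{Tr}\,O|^2$ if $i=j$ and $\|O\|_2^2/m$ otherwise.

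For $c=5$ we have $|Z|=1$ and $\Lambda_{ij}^U(O)=\mathrm{Tr}[U_j^\dagger U_iO]$. Orthogonality of the Pauli operators gives the same two values.

For $c=3,4$, let $N=m^2$. Here $Z$ is the output of $\mathcal M$, of dimension $m$ or $m^{m+1}$. In both cases $\mathcal M(\pi)=\pi$ and $\mathrm{Tr}J_{\mathcal M}^2=1/|Z|$. In the orthonormal Pauli basis $\hat W=W/\sqrt N$, these identities give

$$|Z|\,\|\mathcal M(\hat I)\|_2^2=N,\qquad |Z|\sum_W\|\mathcal M(\hat W)\|_2^2=|Z|N^2\,\mathrm{Tr}J_{\mathcal M}^2=N^2 .$$

Expand $O=\sum_Wo_W\hat W$. Averaging over the Pauli subgroup removes all cross terms. A uniform Clifford unitary maps each $W\ne I$ to a uniform non-identity Pauli operator, up to sign. Hence

$$|Z|\;\mathbb E_U\|\mathcal M(UOU^\dagger)\|_2^2=N|o_I|^2+\frac{N^2-N}{N^2-1}\sum_{W\ne I}|o_W|^2\le|\mathrm{Tr}\,O|^2+\|O\|_2^2 .$$

*Step 2: tensor products.* Inequality (7) compares positive semidefinite operators on Hilbert–Schmidt space. Such inequalities can be tensored with each other and with the identity. The labels of different blocks are independent, so the tensor product of the left sides is the corresponding average for the product channel.

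Let $\rho=\sum_{\mathbf i,\mathbf j}|\mathbf i\rangle\langle\mathbf j|\otimes\rho_{\mathbf{ij}}$ be a state of all the inputs and a reference $A'$. Put $p_{\mathbf i}=\mathrm{Tr}\rho_{\mathbf{ii}}$ and omit strings with $p_{\mathbf i}=0$. Positivity of $\rho$ gives $\|\rho_{\mathbf{ij}}\|_1^2\le p_{\mathbf i}p_{\mathbf j}$.

Let $\omega=\sum|\mathbf i\rangle\langle\mathbf j|\otimes\omega_{\mathbf{ij}}$ be the output for given labels, and let $\mathbf Z=Z_1\cdots Z_r$. Then

$$
|\mathbf Z|\,\mathbb E\|\omega_{\mathbf{ij}}\|_2^2\overset{a}{\le}\sum_{\Theta\subseteq\{1,\dots,r\}}\ \prod_{l\in\Theta}\delta_{i_lj_l}\prod_{l\notin\Theta}\mu_l^{-1}\ \|\mathrm{Tr}_{V_\Theta}\rho_{\mathbf{ij}}\|_2^2\overset{b}{\le}p_{\mathbf i}p_{\mathbf j}\,G_{\mathbf{ij}},
$$

where $G_{\mathbf{ij}}=\prod_l(\delta_{i_lj_l}+\mu_l^{-1})$. Here (a) is the tensor product of (7), and (b) uses $\|\mathrm{Tr}_{V_\Theta}\rho_{\mathbf{ij}}\|_2\le\|\rho_{\mathbf{ij}}\|_1$. Each tensor factor of the matrix $G$ is the identity plus a rank-one projector, so $\|G\|_\infty=2^r$.

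*Step 3: entropies.* Let $\sigma=I^{A'}\otimes\sum_{\mathbf i}p_{\mathbf i}|\mathbf i\rangle\langle\mathbf i|\otimes\pi^{\mathbf Z}$. Then

$$
\begin{aligned}
H(p)+\log|\mathbf Z|-\mathbb E H(\omega)&=\mathbb E\,D(\omega\|\sigma)\\
&\overset{a}{\le}\log\sum_{\mathbf i,\mathbf j}\frac{|\mathbf Z|\,\mathbb E\|\omega_{\mathbf{ij}}\|_2^2}{\sqrt{p_{\mathbf i}p_{\mathbf j}}}
\overset{b}{\le}\log\sum_{\mathbf i,\mathbf j}\sqrt{p_{\mathbf i}}\,G_{\mathbf{ij}}\sqrt{p_{\mathbf j}}\le r,
\end{aligned} \tag{8}
$$

where (a) follows from Fact 9 and Jensen's inequality, and (b) from Step 2.

For given labels, Bob's entropy is at most $H(p)+\log|\mathbf Z|$. Taking $A'$ to purify the input, (8) bounds the coherent information by $r$. This is the case $b=1$.

Now take $A'$ trivial. By (8), the output entropy conditioned on the labels is at least $\log|\mathbf Z|-r$ for every input. It is also at most $\log|\mathbf Z|+\sum_l\log\mu_l$. The labels are independent of the input, so every ensemble has $I(X;B)\le\sum_l\log\mu_l+r$. This proves the case $b=2$. ∎

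*Proof of Theorem 3.* Fact 8, Fact 7 and Lemma 10 give the two-way statements for both channels. Lemma 10(1) gives $\mathcal P(\mathcal G_{2,k})\ge k$, and equality follows from $\mathcal P\le\mathcal P_\leftrightarrow$. Proposition 11 and Fact 5 give $\mathcal P(\mathcal G_{4,k})\le1$. ∎

## D. Mixtures, switches and noiseless qubits

The *flagged mixture* $\bigoplus_i\lambda_i\mathcal M_i$ applies $\mathcal M_i$ with probability $\lambda_i$ and tells Bob the value $i$. The *switch* of the channels $\mathcal M_i$ measures an extra input register, applies $\mathcal M_i$ on outcome $i$, and tells Bob the outcome. The next lemma is known [21–23]. We include its short proof.

**Lemma 12.** *For $b=1,2$ and every channel $\mathcal M$:*

1. $C_b^{(1)}\big((\bigoplus_i\lambda_i\mathcal M_i)\otimes\mathcal M\big)\le\sum_i\lambda_iC_b^{(1)}(\mathcal M_i\otimes\mathcal M)$.
2. *If $\mathcal S$ is the switch of the $\mathcal M_i$, then $C_b^{(1)}(\mathcal S\otimes\mathcal M)=\max_iC_b^{(1)}(\mathcal M_i\otimes\mathcal M)$. In particular $C_b^{(1)}(\Delta\otimes\mathcal M)=C_b^{(1)}(\mathcal M)$.*
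3. $C_b^{(1)}(\mathcal I\otimes\mathcal M)=1+C_b^{(1)}(\mathcal M)$.

*Proof.* In (1) and (2) both Bob and Eve learn $i$. The quantities $H(B)-H(E)$ and $I(X;B)-I(X;E)$ are therefore averages of their values conditioned on $i$, which gives the upper bounds. In (2) Alice attains the maximum by fixing $i$.

In (3) the lower bound is superadditivity. Call the noiseless qubit $A_0$. For $b=1$ the upper bound follows from $H(A_0B)\le1+H(B)$.

For $b=2$, purify each member of the ensemble by $A'$, and let $Y$ be the outcome of measuring $A_0$ in a basis. Purity gives

$$H(A_0B|X)-H(B|XY)=I(Y;A'E|X)\ge H(E|X)-H(E|XY).$$

Combined with $H(A_0B)\le1+H(B)$, this yields

$$I(X;A_0B)-I(X;E)\le1+I(XY;B)-I(XY;E)\le1+C_2^{(1)}(\mathcal M).\qquad∎$$

## E. Distillation from a stock of states

A *stock* $(e,u)$ consists of a number $e\ge0$ and finitely many numbers $u_{c,k}\ge0$. At size $r$ it supplies $\lfloor re\rfloor$ ebits and $\lfloor ru_{c,k}\rfloor$ copies of each $J_{c,k}$. Let $f_b(e,u)$ be the optimal yield for the task defining $R_b$, divided by $r$, with vanishing error as $r\to\infty$.

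The function $f_b$ is nondecreasing, because states can be discarded. It is positively homogeneous, by rescaling $r$. It is superadditive, because protocols can be run side by side. Hence **$f_b$ is concave**.

**Lemma 13.** *For $b=1,\dots,4$ and every stock,*

$$0\le f_b(e,u)-e-\sum_{c,k}u_{c,k}\,k\,\tau_b^c\le\|u\|_1 .$$

*Proof.* The lower bound follows from Lemma 10(1).

For an integer stock, $f_b$ equals $R_b$ of the corresponding tensor product of states. For $b=3,4$ the upper bound then follows from Fact 7 and Lemma 10(2,3). For $b=1,2$, the product is the Choi state of a product of noiseless qubits and blocks. The bound follows from Fact 5, Lemma 12(3) and Proposition 11.

For a general stock, use $f_b(e,u)\le f_b(\lceil Le\rceil,\lceil Lu\rceil)/L$ and let $L\to\infty$. ∎

We use concavity through the following elementary lemma.

**Lemma 14.** *Let $h$ be concave on a convex set $\mathcal X$, with values in $[0,\varepsilon]$. In the maximum norm, $h$ is $(\varepsilon/\delta)$-Lipschitz on the set of points whose closed $\delta$-ball lies in $\mathcal X$.*

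*Proof.* Let $z\ne z'$ be such points. Prolong the segment from $z'$ to $z$ by a length $\delta$, reaching $z''\in\mathcal X$. Concavity gives

$$\frac{h(z')-h(z)}{\|z'-z\|_\infty}\le\frac{h(z)-h(z'')}{\delta}\le\frac\varepsilon\delta .$$

Now exchange $z$ and $z'$. ∎

## F. The capacities of the switch channel

Fix an integer $n$ and $\varepsilon\in(0,1]$. The *random rounding* of $s\ge0$ takes the integer value $j$ with probability $\max\{0,1-|s-j|\}$. Its mean is $s$, and it never exceeds $\lceil s\rceil$.

Call a pair $t,x\in[0,\infty)^4$ *admissible* if $x_1=0$ and

$$\lceil t_c\rceil+2\lceil x_c/\varepsilon\rceil\le n\qquad(c=1,\dots,4). \tag{9}$$

Branch $c$ is the following channel on $n$ qubits.

1. Draw $a$ as the random rounding of $t_c$.
2. Independently, with probability $\varepsilon$ draw $k$ as the random rounding of $x_c/\varepsilon$. Otherwise set $k=0$.
3. Apply $\mathcal I^{\otimes a}\otimes\Delta^{\otimes(n-a-2k)}\otimes\mathcal G_{c,k}$ and tell Bob $(a,k)$.

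The block is absent when $k=0$, which is always the case in branch 1. We put $\tau^1=0$. The block uses qubits $n,n-2,\dots$ as its key and qubits $n-1,n-3,\dots$ as its shield, so these roles do not change with $k$.

Let $u^c$ be the vector with entries $u^c_{c,j}=\Pr[k=j]$ for $j\ge1$, and all other entries zero. By construction,

$$\mathbb E\,a=t_c,\qquad\mathbb E\,k=x_c,\qquad\|u^c\|_1=\Pr[k\ge1]\le\varepsilon. \tag{10}$$

Define $\mathcal N_{t,x}$ as the switch of the four branches. It has $n+2$ input qubits. Its output lies in a fixed direct sum over the possible triples $(c,a,k)$, and it depends continuously on $(t,x)$.

**Proposition 15.** *For each $b$ and $x$ there is a set of pairs $(w,h)$, independent of $t$, such that for all admissible $(t,x)$*

$$C_b(\mathcal N_{t,x})=\sup_{(w,h)}\Big[\sum_{c=1}^4w_c\,(t_c+x_c\tau_b^c)+h(w\cdot t)\Big]. \tag{11}$$

*In each pair, $w$ is a probability vector and $h:[0,\infty)\to[0,\varepsilon]$ is concave. Every point mass occurs as some $w$. Moreover, $C_b(\mathcal N_{t,x})$ is continuous on the admissible pairs with $\min_ct_c>0$.*

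*Proof for $b=1,2$.* Up to an output isometry, branch $c$ is a product $\mathcal D_c\otimes\mathcal B_c$. The factor $\mathcal B_c$ acts on the last $2\lceil x_c/\varepsilon\rceil$ qubits. It is a flagged mixture over $k$ and does not depend on $t$. The factor $\mathcal D_c$ is a flagged mixture over $a$ of noiseless and measured qubits.

For every channel $\mathcal M$,

$$C_b^{(1)}(\mathcal D_c\otimes\mathcal M)=t_c+C_b^{(1)}(\mathcal M).$$

The upper bound is Lemma 12. The lower bound follows by feeding $\mathcal D_c$ an independent uniformly random basis state. Lemma 12(2) and Fact 5 now give

$$C_b(\mathcal N_{t,x})=\sup_{r}\ \max_{c_1,\dots,c_r}\ \frac1r\Big[\sum_lt_{c_l}+C_b^{(1)}\Big(\bigotimes_l\mathcal B_{c_l}\Big)\Big].$$

This has the form (11). The vector $w$ is the empirical distribution of $c_1,\dots,c_r$, and $h$ is the constant

$$h=\frac1rC_b^{(1)}\Big(\bigotimes_l\mathcal B_{c_l}\Big)-\sum_cw_cx_c\tau_b^c .$$

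Lemma 12(1,2), Proposition 11 and (10) show that $h\le\varepsilon$.

For $b\le2$ and $c\le4$, the only nonzero $\tau_b^c$ is $\tau_2^2$. By superadditivity, $h\ge0$ therefore follows from $C_2^{(1)}(\mathcal B_2)\ge x_2$. To prove this, send a uniformly random string on the key positions and $\pi$ on the shield positions. Given $k$, the block contributes private information $k$ by Lemma 10(1), and the measured qubits contribute zero. The average is $x_2$.

Continuity is part of Fact 5.

*Proof for $b=3,4$.* Put $u(w)=\sum_cw_cu^c$. We show that

$$C_b(\mathcal N_{t,x})=\sup_wf_b\big(w\cdot t,\,u(w)\big), \tag{12}$$

where $w$ ranges over all probability vectors. This gives (11) with

$$h(e)=f_b(e,u(w))-e-\sum_cw_cx_c\tau_b^c .$$

This function is concave, and it takes values in $[0,\varepsilon]$ by Lemma 13 and (10).

Singh and Wilde [24] reduce the two-way capacities of arbitrary channels to state distillation, also by considering independent runs of a protocol. For our channel, ordinary teleportation suffices.

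**Achievability.** Alice selects branch $c$ in a fraction $w_c$ of the uses and sends halves of $n$ ebits. Bob announces $(a,k)$, and they then hold $a$ ebits and, if $k\ge1$, a copy of $J_{c,k}$. By the law of large numbers, for every $\delta>0$ they collect the stock $(1-\delta)(w\cdot t,u(w))$ with probability tending to one.

**Converse.** Consider an adaptive protocol with $r$ channel uses. Suppose that its output is within trace distance $\eta$ of a maximally entangled state, or an ideal key, of size $M$. Let $w_c$ be the expected fraction of uses in which the switch selects $c$.

Each use can be simulated exactly as follows. Alice measures the selector, draws $(a,k)$, measures the middle qubits, and announces all results. She teleports the first $a$ qubits using $a$ ebits. She teleports the last $2k$ qubits through $J_{c,k}$, as allowed by Fact 8 and Lemma 10(4).

The simulation, including the systems it gives Eve, is an extension of the channel $\mathcal N_{t,x}$. Those systems can therefore be generated from the channel's environment, and the key remains as secure as before.

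The simulated protocol consumes a bounded random number of states, with mean $r\,(w\cdot t,u(w))$. Run it $L$ times independently. For every $\delta>0$, the stock $(1+\delta)(w\cdot t,u(w))$ at size $Lr$ suffices with probability tending to one as $L\to\infty$. By Facts 6 and 9, the independent outputs can be distilled at a rate of at least $(1-4\eta)\log M-4$ per run. Hence

$$(1-4\eta)\log M-4\le r\,f_b\big(w\cdot t,u(w)\big).$$

Bound the right side by its supremum over $w$, divide by $r$, and let $r\to\infty$ and $\eta\to0$. This proves (12).

**Continuity.** Bob can prepare any $J_{c,k}$ with $2k\le n$ and teleport Alice's share using at most $n$ ebits. For stocks of such states with $e,e'>0$, it follows that

$$f_b(e',u')\le f_b\big(e'+n\|u'-u\|_1,\,u\big)\le\Big(1+\frac{|e'-e|+n\|u'-u\|_1}{e}\Big)f_b(e,u).$$

The second step uses monotonicity and homogeneity. The stocks in (12) have $e\ge\min_ct_c$, and $f_b$ is bounded on them by Lemma 13. The terms in (12) are therefore continuous in $(t,x)$ uniformly in $w$, and so is their supremum. ∎

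## G. Proof of Theorem 1

We may assume $\log d\ge60$. Put $n=\lfloor\log d\rfloor-2$. For $v\in\varepsilon\,\Omega_d(10)$ and a correction $y\in[0,\varepsilon]^4$, set

$$
t_1=v_1-y_1,\quad x_1=0,\qquad t_c=v_1-5\varepsilon-y_c,\quad x_c=v_c-v_1+5\varepsilon\quad(c=2,3,4).
$$

*Step 1: admissibility.* All $x_c$ are nonnegative, and all $t_c\ge4\varepsilon$ because $v_1\ge10\varepsilon$. Also

$$\lceil t_c\rceil+2\lceil x_c/\varepsilon\rceil\le\frac{t_c+2x_c}{\varepsilon}+3\le\frac{2v_4-v_1}{\varepsilon}+8\le\log d-2 .$$

The left side is an integer, so (9) holds.

*Step 2: branch $b$ dominates for $C_b$.* Let $s_{bc}=t_c+x_c\tau_b^c$. Then $s_{bb}=v_b-y_b$. For $c\ne b$ there are three cases.

- If $c=1$, then $s_{bc}\le v_1\le v_b-10\varepsilon$.
- If $c\ge2$ and $\tau_b^c=0$, then $s_{bc}\le v_1-5\varepsilon\le v_b-5\varepsilon$.
- If $\tau_b^c=1$, then $b=4$ and $c\in\{2,3\}$, so $s_{bc}\le v_c\le v_4-10\varepsilon$.

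In every case

$$s_{bc}\le s_{bb}-4\varepsilon. \tag{13}$$

*Step 3: the error map is a contraction.* Define

$$\Psi_b(v,y):=C_b(\mathcal N_{t,x})-v_b+y_b=\sup_{(w,h)}\Big[\sum_{c\ne b}w_c(s_{bc}-s_{bb})+h(w\cdot t)\Big].$$

The equality is (11). The set of pairs $(w,h)$ does not depend on $y$, because $x$ does not.

By (13), each bracket is at most $\varepsilon-4\varepsilon(1-w_b)$. When $w$ is the point mass at $b$, the bracket is nonnegative. It follows that $\Psi(v,\cdot)$ maps $[0,\varepsilon]^4$ into itself. It also follows that pairs with $1-w_b>1/4$ give a negative bracket for every $y$, and can be removed from the supremum.

Consider a remaining pair. The difference $s_{bc}-s_{bb}$ equals $y_b-y_c$ plus a term independent of $y$. The sum in the bracket is therefore Lipschitz in $y$, in the maximum norm, with constant $2(1-w_b)\le1/2$. Since $w\cdot t\ge4\varepsilon$, Lemma 14 shows that $h(w\cdot t)$ is Lipschitz in $y$ with constant $1/4$. Taking the supremum gives

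$$\|\Psi(v,y)-\Psi(v,y')\|_\infty\le\tfrac34\|y-y'\|_\infty .$$

*Step 4: the fixed point.* By Banach's theorem there is a unique $y(v)$ with $\Psi(v,y(v))=y(v)$. By the definition of $\Psi$, this equation says that $\mathbf C(\mathcal N_{t,x})=v$.

The contraction estimate also gives

$$\|y(v')-y(v)\|_\infty\le4\,\|\Psi(v',y(v))-\Psi(v,y(v))\|_\infty .$$

By Proposition 15, the right side tends to zero as $v'\to v$. Hence $y(v)$, and with it the channel, depends continuously on $v$.

Finally, $2^{n+2}\le d$. Precompose with a fixed channel from $\mathbb C^d$ to $\mathbb C^{2^{n+2}}$ that acts as the identity on a subspace of dimension $2^{n+2}$. The resulting channel $\mathcal N_v$ and $\mathcal N_{t,x}$ simulate each other by local preprocessing, so their capacities agree. ∎

## H. Proof of Theorem 4

Again assume $\log d\ge60$, and put $k=\lfloor(\log d-\frac52)/2\rfloor$. Then $2k>\log d-\frac92$ and $5\cdot4^k+1\le d$.

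*Step 1: the states.* Let $\alpha\in[0,\infty)^5$ satisfy $\alpha_1/2+\alpha_2+\dots+\alpha_5\le k$. Define $\rho[\alpha]$ as the mixture of

- $2k$ ebits, with probability $\varepsilon\alpha_1/(2k)$;
- $J_{c,k}$, with probability $\varepsilon\alpha_c/k$, for $c=2,3,4,5$;
- a pure product state, with the remaining probability.

Place the six alternatives in mutually orthogonal subspaces on each side. Alice's system then fits in $\mathbb C^d$.

Both parties can read which alternative occurred without communicating. Conversely, they can prepare the mixture from a stock if Alice draws the alternatives and announces them. The announcement tells Eve nothing that a purification of $\rho[\alpha]$ does not. The law of large numbers and homogeneity therefore give

$$R_b(\rho[\alpha])=\varepsilon f_b(\alpha_1,u),\qquad u_{c,k}=\alpha_c/k, \tag{14}$$

where the other entries of $u$ vanish. Note that $\|u\|_1\le1$.

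*Step 2: the weights.* Write the target as $\varepsilon v$ with $v\in\Omega_d(10)$, and let $\beta=\min\{v_2,v_3\}-\frac52$. For $y\in[-\frac32,\frac52]^4$, put $z=v-y$ and

$$\alpha=\big(z_1,\ \ z_2-\beta,\ \ z_3-\beta,\ \ z_4-z_2-z_3+\beta,\ \ \beta-z_1\big).$$

The margins of $v$ give

$$\alpha_1\ge\tfrac{15}2,\qquad\alpha_2,\alpha_3\ge0,\qquad\alpha_4\ge v_4-\max\{v_2,v_3\}-8\ge2,\qquad\alpha_5\ge6 .$$

They also give

$$\alpha_1+2(\alpha_2+\dots+\alpha_5)=2z_4-z_1\le\log d-\tfrac92<2k .$$

Thus $\alpha$ is allowed. Direct substitution shows that $\alpha_1(1,1,1,1)+\sum_{c=2}^5\alpha_c\tau^c=z$.

*Step 3: the fixed point.* Define $\Psi_b(v,y)=f_b(\alpha_1,u)-z_b$. By Lemma 13 it takes values in $[0,1]$. It is concave in $y$ on $[-\frac32,\frac52]^4$, because $\alpha$ is affine in $y$. By Lemma 14, $\Psi(v,\cdot)$ is a contraction of $[0,1]^4$ with constant $2/3$. At its fixed point $y(v)$ we have $f_b(\alpha_1,u)=v_b$ for all $b$. By (14), $\mathbf R(\rho[\alpha])=\varepsilon v$.

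For $y\in[0,1]^4$ all five entries of $\alpha$ are positive. A finite concave function on the open orthant is continuous, so $\Psi$ is continuous in $v$. As in Step 4 of SI G, $y(v)$ is continuous, and hence so is the state. The statement about curves follows by the compactness argument used for Corollary 2. ∎
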